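\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\cU{{\mathcal U}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\End}{End}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Covering homotopies and the Pontryagin principle]{A covering homotopy theorem and a min-max theory for the Pontryagin principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Mayer problem with finitely many final constraints, states in a Banach space, and piecewise continuous controls in a compact metric space. The data are continuously differentiable in the state, and all relaxed trajectories exist up to the final time. We prove that, as the levels of the payoff and of the constraints vary, the feasible controls form a Serre fibration outside the levels at which a relaxed control satisfies the Pontryagin principle. Outside these levels, relaxation preserves the weak homotopy type. For $C^2$ data, only extremals of bounded index matter in a given dimension, whatever their corank. We deduce mountain pass and min-max theorems for relaxed extremals without a constraint qualification, and a Lusternik--Schnirelmann theorem when no abnormal extremal has finite index. The same method shows that two points of a closed connected sub-Riemannian manifold which are not joined by a Goh curve are joined by infinitely many normal geodesics. In step two this covers every pair of points.
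\end{abstract}
\maketitle

\section{Introduction}
We study the set of all admissible controls of the following problem of Mayer.
\[
({\mathcal M})
\left\{
\begin{array}{cl}
{\rm Maximize} & g^0(x(T)) \\
{\rm subject\; to} & u \in PC^0([0,T], U),\quad x'(t) = f(x(t), u(t)), \quad x(0) = \xi_0\\
 & g^{\alpha}(x(T)) \geq 0 \quad (1\le\alpha\le m)\\
 & h^{\beta}(x(T)) = 0 \quad (1\le \beta\le q).
\end{array}\right.
\]
Here $\Omega$ is an open subset of a real Banach space $E$, $\xi_0\in\Omega$, $U$ is a nonempty \emph{compact} metric space, and $f:\Omega\times U\to E$. We put $d:=1+m+q$ and $G:=(g^0,\dots,g^m,h^1,\dots,h^q):\Omega\to\R^d$. An integral payoff, or data which are as smooth in the time as in the state, are covered by adding state variables.

Michel \cite{Mi}, and Blot and Yilmaz \cite{BY}, prove the Pontryagin principle by treating the thicknesses of finitely many needles as the unknowns of a static problem. They vary one control, which is optimal. We vary a whole family of controls, none of which has to be optimal, and we keep the constraints exactly satisfied. The principle then appears as the condition for any change in the topology of the feasible set. The disappearance of this set above the optimal value is the simplest such change.

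Let $\cU$ be the set of the piecewise continuous controls, two controls being identified when they differ at finitely many times. We give it the topology of convergence in measure. Let $\cR$ be the weak$^*$ compact set of the \emph{relaxed controls}, that is, of the positive measures on $Q:=[0,T]\times U$ whose first marginal is the Lebesgue measure. Identifying $u$ with $\delta_u:=dt\otimes\delta_{u(t)}$ makes $\cU$ a topological subspace of $\cR$. With $Q_t:=[0,t]\times U$, the trajectory of $\mu\in\cR$ is defined by
\begin{equation}\label{eq11}
x_\mu(t)=\xi_0+\int_{Q_t}f(x_\mu(s),\zeta)\,d\mu(s,\zeta).
\end{equation}
We use the following assumptions. The third one is optional.
\begin{itemize}
\item[(A1)] $f$ and $D_1f$ are continuous on $\Omega\times U$, and $G$ is of class $C^1$.
\item[(A2)] For every $\mu\in\cR$, equation \eqref{eq11} has a solution $x_\mu:[0,T]\to\Omega$.
\item[(A3)] $D_1^2f$ exists and is continuous on $\Omega\times U$, and $G$ is of class $C^2$.
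\end{itemize}
We set $\Phi(\mu):=G(x_\mu(T))$, $J(\mu):=g^0(x_\mu(T))$, $K:=\R_+^{1+m}\times\{0\}\subset\R^d$, and $e_0:=(1,0,\dots,0)$. For a vector of levels $y\in\R^d$ we set
\[
\Rel(y):=\{\mu\in\cR:\Phi(\mu)-y\in K\},\qquad \Adm(y):=\Rel(y)\cap\cU .
\]
We say that $(\mu,\lambda)\in\Rel(y)\times\R^d$ is a \emph{Pontryagin pair at $y$} when the following conditions hold for some continuous $p:[0,T]\to E^*$.
\begin{itemize}
\item[(NN)] $\lambda\ne0$.
\item[(Si)] $\lambda\in K^*:=\R_+^{1+m}\times\R^q$.
\item[(S$\ell$)] $\lambda\cdot(\Phi(\mu)-y)=0$.
\item[(TC)] $p(T)=\lambda\cdot DG(x_\mu(T))$.
\item[(AE)] $p(t)=p(T)+\int_{[t,T]\times U}p(s)D_1f(x_\mu(s),\zeta)\,d\mu(s,\zeta)$ for all $t$.
\item[(MP)] $p(t)f(x_\mu(t),\zeta)=\max_{\zeta'\in U}p(t)f(x_\mu(t),\zeta')$ for $\mu$-almost all $(t,\zeta)$.
\end{itemize}

Although $U$ has no tangent vectors, such a pair has an index. For $w_1,\dots,w_r\in C^0(Q,\R)$ and small $b\in\R^r$, multiply $\mu$ by $1+\sum b_iw_i$. Then rescale the mass and change the time so as to obtain a relaxed control again, denoted by $[(1+\sum b_iw_i)\mu]$ (see Section 2.2). Under (A3), the \emph{index} of $(\mu,\lambda)$ is the supremum, over all finite lists $(w_i)$, of the number of positive eigenvalues of the Hessian at $b=0$ of
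\begin{equation}\label{eq12}
b\mapsto\lambda\cdot\Phi\big([(1+\textstyle\sum_i b_iw_i)\mu]\big).
\end{equation}
For a step control, these variations are the changes of the switching times. \emph{When} (A3) \emph{is not assumed, every index is $0$ by convention}, so that each statement below has a first-order version and a second-order version. We denote by $\Sigma_j$ the set of the $y$ at which there is a Pontryagin pair of index at most $j$.

A pair of spaces $(Y,Y_0)$ is \emph{$k$-connected} when, for $0\le j\le k$, every continuous map from the $j$-ball into $Y$ which sends the boundary into $Y_0$ is homotopic, relative to the boundary, to a map into $Y_0$. A \emph{$k$-polyhedron} is a compact polyhedron of dimension at most $k$. Our first result is the following.

\begin{theorem}\label{th11}
Assume (A1) and (A2), and let $k\in\N$.\\
{\bf Part (I)} Let $Z$ be a $k$-polyhedron. Let $y:Z\times[0,1]\to\R^d\setminus\Sigma_{k+d+1}$ and $u_0:Z\to\cU$ be continuous, with $u_0(z)\in\Adm(y(z,0))$ for all $z$. Then there is a continuous $u:Z\times[0,1]\to\cU$ such that $u(\cdot,0)=u_0$ and $u(z,s)\in\Adm(y(z,s))$ for all $(z,s)$.\\
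{\bf Part (II)} If $y\notin\Sigma_{k+d+1}$, the pair $(\Rel(y),\Adm(y))$ is $k$-connected.
\end{theorem}

Thus, over the complement of $\bigcup_j\Sigma_j$, the sets $\Adm(y)$ are the fibres of a Serre fibration, and each of them is weakly homotopy equivalent to $\Rel(y)$. For instance, when $E=\R^n$, the end-point map $\cU\to\R^n$ is a Serre fibration over the complement of the wave front. By the wave front we mean the set of the $x_\mu(T)$ such that $\mu$ satisfies (AE) and (MP) with some $p\neq0$.

Let $\Adm\subset\cU$ and $\Rel\subset\cR$ be the sets defined by the final constraints of $(\mathcal M)$, and let $\Adm^c:=\Adm(ce_0)=\{u\in\Adm:J(u)\ge c\}$. An \emph{extremal of value $c$} is a Pontryagin pair $(\mu,\lambda)$ at $ce_0$ with $J(\mu)=c$. It is \emph{abnormal} if $\lambda_0=0$, and \emph{normal} otherwise. Homology and cohomology are singular, with coefficients in a field.

\begin{theorem}\label{th12}
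Assume (A1) and (A2), and let $k\in\N$.\\
{\bf Part (I)} If $c'<c''$ and no extremal of index at most $k+d+1$ has its value in $[c',c'']$, then $(\Adm^{c'},\Adm^{c''})$ is $k$-connected.\\
{\bf Part (II)} For every nonzero $\Gamma\in H_k(\Adm)$, the number
\[
c(\Gamma):=\sup\{c:\Gamma\text{ belongs to the image of }H_k(\Adm^c)\}
\]
is the value of an extremal of index at most $k+d+1$. Likewise, let $u_0,u_1$ be joined by a path in $\Adm$, and let $c$ be the supremum of $\min J$ over all such paths. If $c<\min\{J(u_0),J(u_1)\}$, then $c$ is the value of an extremal of index at most $d+2$.\\
{\bf Part (III)} Assume that no abnormal extremal has finite index. If $r$ cohomology classes of $\Adm$ of positive degrees have a nonzero product in $H^k(\Adm)$, then the normal extremals of index at most $k+d+1$ have at least $r+1$ distinct trajectories.
\end{theorem}

These extremals are saddles in general, and yet they satisfy the global condition (MP). They are relaxed controls, which cannot be avoided since $(\mathcal M)$ may have no solution. They are ordinary measurable controls whenever the maximizer in (MP) is unique for almost all $t$.

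The second-order version says that abnormal extremals of infinite index have no effect on the topology. This is useful for smooth problems too. Let $M$ be a compact connected manifold without boundary, of positive dimension, and let $Y_1,\dots,Y_n$ be smooth bracket generating vector fields on $M$. Fix $\xi_0,\xi_1\in M$. For $u\in L^2:=L^2([0,1],\R^n)$, let $\End(u)$ be the value at time $1$ of the solution of $x'=\sum u_iY_i(x)$, $x(0)=\xi_0$. Give $\mathcal H:=\End^{-1}(\xi_1)$ the norm topology, and put $\mathcal H_c:=\{u\in\mathcal H:\|u\|^2\le c\}$. A control $u\in\mathcal H$ is a \emph{normal geodesic} if $u=D\End(u)^*p$ for some covector $p$. It is a \emph{Goh curve} if some nonzero solution of the adjoint equation annihilates all the $Y_i$ and all the $[Y_i,Y_j]$ along its trajectory, which may be constant.

\begin{theorem}\label{th13}
Assume that $\mathcal H$ contains no Goh curve. This holds for all $\xi_0,\xi_1$ when the $Y_i$ and the $[Y_i,Y_j]$ span $TM$.\\
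{\bf Part (I)} If $0<c'<c''$ and no normal geodesic $u\in\mathcal H$ satisfies $c'\le\|u\|^2\le c''$, then $\mathcal H_{c'}\subset\mathcal H_{c''}$ is a weak homotopy equivalence.\\
{\bf Part (II)} The points $\xi_0$ and $\xi_1$ are joined by normal geodesics of arbitrarily large length.
\end{theorem}

The closest earlier results that we know compare with ours as follows.
\begin{itemize}
\item The Morse and Lusternik--Schnirelmann theories of Vakhrameev \cite{Va} concern smooth systems of constant rank, whose spaces of trajectories are manifolds. Here $U$ may be a finite set or a Cantor set, and there is no rank condition. The theories of \cite{CDM} and \cite{IS} define critical points in metric spaces by the absence of local deformations. The construction of such deformations under final constraints is our main task.
\item Boarotto and Lerario \cite{BL} prove a covering homotopy property for bracket generating affine systems with unbounded controls. With bounded controls the property fails in general, and Theorem \ref{th11} locates the failure.
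\item Part (II) of Theorem \ref{th13} extends a theorem of Serre \cite{Se}. It is proved in \cite{BL} when $\xi_1$ is a regular value of $\End$, and for contact structures. Agrachev, Boarotto and Lerario \cite{ABL} discovered that singular curves can be homotopically invisible. Their min-max principle assumes that the singular curves are \emph{soft}: of corank one, strictly abnormal, and not Goh. We keep only the last of these three conditions, and so we reach all the structures of step two.
\item Coron, Deng and Zhang \cite{CDZ} use a condition of Palais--Smale type to obtain optimal controls. We look for extremals which need not be optimal.
\end{itemize}
Several of our tools are borrowed. Changes of time as variations go back to Dubovitskii and Milyutin \cite{DM}; see \cite{AB} for their use in the index. Solving a degenerate constraint with second variations of large index is the method of Agrachev and Sarychev \cite{AS}. We give a version of it with parameters, by an iteration of Lyusternik type. Index bounds at min-max levels are classical for smooth functionals \cite{LS}, and so is the cap product argument of Section 6.3.

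We do not claim that the additive constant $d+1$ is optimal. Our assumptions are stronger than those of \cite{BY}, where $U$ need not be compact and $G$ is differentiable at one point only. Example \ref{ex61} shows that the mountain pass theorem is false for a payoff which is merely differentiable everywhere.

\section{Function spaces}
\subsection{Measures}
Fix a dense sequence $(F_i)_{i\ge1}$ in the unit ball of $C^0(Q,\R)$. The topology of the convex set $\cR$ is defined by the distance $\rho(\mu,\mu'):=\sum_i2^{-i}|\int F_i\,d(\mu-\mu')|$, which comes from a norm. The step controls are dense in $\cR$ (\cite{Wa}, Chapter IV).

Every signed measure $\sigma$ on $Q$ that we use satisfies $|\sigma|(I\times U)\le B|I|$ for some $B$ and all intervals $I$. By $\sigma_n\to\sigma$ we mean weak$^*$ convergence with a common bound $B$. If $\sigma_n\to\sigma$, and if continuous mappings $F_n$ from $Q$ into a Banach space converge uniformly to $F$, then
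\begin{equation}\label{eq21}
\sup_{t\in[0,T]}\Big\|\int_{Q_t}F_n\,d\sigma_n-\int_{Q_t}F\,d\sigma\Big\|\longrightarrow0 .
\end{equation}
Indeed, $F$ is a uniform limit of continuous mappings of finite-dimensional range. The common bound allows us to approximate the indicator of $Q_t$ by continuous functions, and it makes the integrals equi-Lipschitz in $t$.

\subsection{Changes of time}
For a nonzero positive measure $\nu$, put $\hat\nu:=T\nu/\nu(Q)$ and $\vartheta_\nu(t):=\hat\nu(Q_t)$. The function $\vartheta_\nu$ is Lipschitz and nondecreasing from $[0,T]$ onto itself. We denote by $[\nu]$ the image of $\hat\nu$ under $(t,\zeta)\mapsto(\vartheta_\nu(t),\zeta)$. It belongs to $\cR$, and $[\mu]=\mu$ for $\mu\in\cR$. By \eqref{eq21}, $\nu_n\to\nu$ implies $[\nu_n]\to[\nu]$. The intervals on which $\vartheta_\nu$ is constant carry no mass, so $x:=x_{[\nu]}\circ\vartheta_\nu$ solves
\begin{equation}\label{eq22}
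x(t)=\xi_0+\int_{Q_t}f(x(s),\zeta)\,d\hat\nu(s,\zeta),\qquad\text{and}\qquad \Phi([\nu])=G(x(T)).
\end{equation}

A \emph{box} is a set $A=[0,\varrho]^N\times[-\varrho,\varrho]^r$ with $\varrho>0$. Its points are written $a=(\tau,b)$. We put $\ell:=2$ if (A3) is assumed, and $\ell:=1$ otherwise.

\begin{lemma}\label{lem21}
Let $A$ be a box. Consider the lists of measures $(\sigma_0,\dots,\sigma_{N+r})$ such that $\nu_a:=\sigma_0+\sum_ia_i\sigma_i$ is positive and nonzero for all $a\in A$. The mapping $a\mapsto\Phi([\nu_a])$ belongs to $C^\ell(A,\R^d)$, and it converges in this space when the list converges to another such list.
\end{lemma}
\begin{proof}
We have $\hat\nu_a=\sum_i\alpha_i\sigma_i$, where the $\alpha_i$ are smooth functions of $a$ and of the numbers $\sigma_j(Q)$. Let $x$ solve \eqref{eq22} for $\nu_a$. Since $x([0,T])\times U$ is compact, the mappings $D_1^jf$, $j\le\ell$, are bounded on a tube around this set, and are continuous uniformly at its points. The classical theorem on differential equations with parameters shows that $x$ is of class $C^\ell$ in $a$, and that its derivatives solve the variational equations.

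As $A$ is compact, it remains to prove that $x$ and these derivatives are jointly continuous in $a$ and in the list. Along a convergent sequence we have, with evident notation,
\[
x_n(t)-x(t)=\int_{Q_t}\big(f(x_n,\zeta)-f(x,\zeta)\big)\,d\hat\nu_n+\int_{Q_t}f(x,\zeta)\,d(\hat\nu_n-\hat\nu).
\]
The last term tends uniformly to $0$ by \eqref{eq21}. By Gronwall's lemma, $x_n$ stays in the tube for large $n$ and tends uniformly to $x$. Each derivative $\xi$ of order at most $\ell$ solves an equation $\xi(t)=\int_{Q_t}D_1f(x,\zeta)\xi\,d\hat\nu+\sum_i\int_{Q_t}F^i\,d\sigma_i$, where the continuous mappings $F^i$ are built from derivatives of lower order. The same argument therefore applies to the first derivatives, and then to the second ones.
\end{proof}

\subsection{Approximation of families}
\begin{lemma}\label{lem22}
Let $Z$ be a compact metric space, $Z_0\subset Z$ a closed set, and $\epsilon>0$. Let $\mu:Z\to\cR$ be continuous with $\mu(Z_0)\subset\cU$. There is a continuous $u:Z\to\cU$ such that $u=\mu$ on $Z_0$ and $\rho(u,\mu)\le\epsilon$ on $Z$.
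\end{lemma}
\begin{proof}
Put $\epsilon(z):=\min\{\epsilon,\dist(z,Z_0)\}$, and let $(v_i)$ be a dense sequence of step controls. The open sets $\{z:\rho(\mu(z),v_i)<\epsilon(z)/2\}$ cover $Z\setminus Z_0$. If $(\chi_i)$ is a locally finite partition of unity subordinate to them, then $\mu'(z):=\sum\chi_i(z)\delta_{v_i}$ is within $\epsilon(z)/2$ of $\mu(z)$.

For $\omega>0$, let $u_{z,\omega}(t):=v_i(t)$ when the fractional part of $t/\omega$ lies in the interval $[\sum_{j<i}\chi_j(z),\sum_{j\le i}\chi_j(z))$. This step control is continuous in $(z,\omega)$ for the convergence in measure. As $\omega\to0$ it tends to $\mu'(z)$, uniformly on compact subsets of $Z\setminus Z_0$. Hence there is a continuous $\omega(z)>0$ with $\rho(u_{z,\omega(z)},\mu'(z))\le\epsilon(z)/2$. We take $u(z):=u_{z,\omega(z)}$ outside $Z_0$. The bound $\rho(u(z),\mu(z))\le\epsilon(z)$ gives the continuity at the points of $Z_0$.
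\end{proof}

\section{Correction of families}
This section does not involve the differential equation. We have $\ell\in\{1,2\}$, and all boxes have $r=0$ when $\ell=1$. We shall often use the following fact: in a compact polyhedron, between a closed set and an open set which contains it, there is a compact subpolyhedron. It is made of the simplices of a fine subdivision which meet the closed set.

\subsection{Two results in finite dimension}
\begin{lemma}\label{lem31}
Let $S$ be a continuous mapping from a $k$-polyhedron $Z$ into the symmetric $r\times r$ matrices. If each $S(z)$ has at least $k+1$ positive eigenvalues, there is a continuous $b:Z\to\R^r$ with $|b(z)|=1$ and $b(z)\cdot S(z)b(z)>0$.
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ such that each $S(z)$ has $k+1$ eigenvalues at least $3\epsilon$. Let $S_1$ be piecewise linear and symmetric, with $\|S_1-(S-\epsilon I)\|\le\epsilon$. Then $S_1\le S$, and each $S_1(z)$ has $k+1$ eigenvalues at least $\epsilon$. The positive part $S_1^+(z)$ is Lipschitz in $z$.

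Cover $Z$ by $O(\delta^{-k})$ sets of diameter at most $\delta$. If $|v|\le1$ and $S_1^+(z)v=0$ at some point of one of these sets, then $|S_1^+(z_0)v|=O(\delta)$ at a chosen point $z_0$ of that set. Such vectors $v$ fill a volume $O(\delta^{k+1})$. Letting $\delta\to0$, we see that $S_1^+(\cdot)v$ vanishes nowhere, for almost every $v$. For such a $v$ we take $b:=S_1^+v/|S_1^+v|$.
\end{proof}

We say that $\varphi\in C^\ell(A,\R^d)$ satisfies $(H_k)$ when $\varphi(0)\in K$ and when each unit vector $\lambda\in K^*$ with $\lambda\cdot\varphi(0)=0$ has at least one of the following properties.
\begin{itemize}
\item[(i)] $\lambda\cdot\partial_{\tau_j}\varphi(0)>0$ for some $j\le N$.
\item[(ii)] $\lambda\cdot D_b^2\varphi(0)$ has at least $k+d+1$ positive eigenvalues.
\end{itemize}
These vectors $\lambda$ form a compact set. Hence $(H_k)$ is stable under $C^\ell$-small perturbations which preserve $\varphi(0)$.

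\begin{lemma}\label{lem32}
Let $\varphi$ satisfy $(H_k)$. There are a neighborhood $\cN$ of $\varphi$ in $C^\ell(A,\R^d)$ and a constant $C_0$ with the following property. For every $k$-polyhedron $Z$ and every continuous mapping $z\mapsto\psi_z$ from $Z$ into $\cN$, there is a continuous $a:Z\to A$ such that
\[
\psi_z(a(z))\in K,\qquad |a(z)|\le C_0\max_{z'\in Z}\dist(\psi_{z'}(0),K)^{1/2},
\]
and $a(z)=0$ whenever $\psi_z(0)\in K$.
\end{lemma}
\begin{proof}
\emph{Step 1: a uniform alternative.} Let $\Pi$ be the projection onto $K$. To $\psi$ and $a$ we associate $e:=\dist(\psi(a),K)$ and, when $e>0$,
\[
\lambda:=\frac{\Pi\psi(a)-\psi(a)}{e},\qquad \bar\tau:=\big(\max\{0,\lambda\cdot\partial_{\tau_j}\psi(a)\}\big)_{1\le j\le N}.
\]
We have $|\lambda|=1$, $\lambda\in K^*$, $\lambda\cdot\Pi\psi(a)=0$ and $\lambda\cdot D_\tau\psi(a)\bar\tau=|\bar\tau|^2$. There are $\gamma\in(0,1)$, $\varrho'\in(0,\varrho)$ and $\cN$ such that, if $\psi\in\cN$, $|a|\le\varrho'$ and $e>0$, then
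\begin{equation}\label{eq31}
|\bar\tau|\ge2\gamma,\quad\text{or}\quad\lambda\cdot D_b^2\psi(a)-\gamma I\text{ has at least $k+d+1$ positive eigenvalues.}
\end{equation}
Otherwise a limit of vectors $\lambda$ would contradict $(H_k)$. We may assume that a constant $B\ge1$ bounds the derivatives of orders $1$ to $\ell$ of the elements of $\cN$. By reducing $\cN$ and $\varrho'$, we make the oscillation of these derivatives on $\{|a|\le\varrho'\}$ smaller than $\gamma^2/(8B)$. We put $\gamma_1:=\gamma^2/4$ and $\kappa:=\gamma_1/(4B^4)$.

\emph{Step 2: a direction of descent.} Let $a:Z\to A$ be continuous, and suppose that the function $e(z)$ associated with $\psi_z$ and $a(z)$ satisfies $e\le\epsilon$, where $0<\epsilon\le1$. Suppose also that $|a|+(B+1)\sqrt\epsilon\le\varrho'$. From now on the derivatives are those of $\psi_z$ at $a(z)$. Choose subpolyhedra $Z''\subset Z'$ such that
\[
\{e\ge\epsilon/2\}\subset Z'\subset\{e>0\},\qquad Z'\cap\{|\bar\tau|\le3\gamma/2\}\subset Z''\subset\{|\bar\tau|<2\gamma\}.
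\]
The kernel of $D_b\psi$ has codimension at most $d$. By \eqref{eq31}, for every $L>0$ the matrix
\[
S:=\lambda\cdot D_b^2\psi-\gamma I-L\,(D_b\psi)^{\top}D_b\psi
\]
has at least $k+1$ positive eigenvalues on $Z''$. Take the unit vector given by Lemma \ref{lem31}. Multiply it by a continuous function of $|\bar\tau|$, with values in $[0,1]$, which equals $1$ for $|\bar\tau|\le\gamma$ and $0$ for $|\bar\tau|\ge3\gamma/2$. Extending by zero, we get a continuous $\bar b$ on $Z'$ such that
\begin{equation}\label{eq32}
|\bar b|\le1,\qquad |D_b\psi\,\bar b|\le\sqrt{B/L},\qquad |\bar\tau|^2+\tfrac12\lambda\cdot D_b^2\psi(\bar b,\bar b)\ge\gamma^2/2 .
\end{equation}
When $r=0$, the set $Z''$ is empty and the terms in $\bar b$ are absent.

\emph{Step 3: reduction of the error.} Put $\sigma:=\kappa\max\{0,e-\epsilon/2\}$. Define $a^+:=a+(\sigma\bar\tau,\sqrt\sigma\,\bar b)$ on $Z'$, and $a^+:=a$ elsewhere. This mapping is continuous, and $|a^+-a|\le(B+1)\sqrt\epsilon$. It takes its values in $A$ because $\bar\tau\ge0$. Taylor's formula, used first in $b$ and then in $\tau$, gives on $Z'$
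\[
\psi(a^+)=\psi(a)+\sigma V+\sqrt\sigma\,D_b\psi\,\bar b,\qquad
\big|V-D_\tau\psi\,\bar\tau-\tfrac12D_b^2\psi(\bar b,\bar b)\big|\le\gamma^2/4 .
\]
By \eqref{eq32}, $\lambda\cdot V\ge\gamma_1$, and we also have $|V|\le2B^2$. Since $\sigma\le\kappa e$,
\[
\dist(\psi(a)+\sigma V,K)^2\le|e\lambda-\sigma V|^2\le e^2-2\gamma_1e\sigma+4B^4\sigma^2\le(e-\gamma_1\sigma/2)^2 .
\]
On all of $Z$ we have $e-\gamma_1\sigma/2\le(1-\gamma_1\kappa/4)\epsilon$. We choose $L$ so large that $\sqrt{B/L}\le\gamma_1\kappa\epsilon/8$. Then the error of $a^+$ is at most $\beta\epsilon$ on $Z$, where $\beta:=1-\gamma_1\kappa/8<1$.

\emph{Step 4: iteration.} Start from $a=0$ and $\epsilon_0:=\max_z\dist(\psi_z(0),K)$, which we may suppose positive. Repeat Steps 2 and 3 with $\epsilon=\beta^j\epsilon_0$, $j\in\N$. The sum of the displacements is at most $C_0\sqrt{\epsilon_0}$, where $C_0:=(B+1)/(1-\sqrt\beta)$. A last reduction of $\cN$ ensures that $\epsilon_0\le1$ and $C_0\sqrt{\epsilon_0}\le\varrho'$, so that all the steps are legitimate. The iterates converge uniformly, their limit has zero error, and a point at which $e=0$ is never moved.
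\end{proof}

\subsection{Regular points}
Until the end of this section, $(P,\rho)$ is any compact metric space, $X$ is a subset of $P$, and $\Phi:P\to\R^d$ is continuous. We use the sum distance on $P\times\R^d$, and we put $e(\pi,y):=\dist(\Phi(\pi)-y,K)$.

\begin{definition}\label{def33}
A \emph{$k$-family} is a continuous mapping $(u,y):Z\to X\times\R^d$, where $Z$ is a $k$-polyhedron. A \emph{$\delta$-correction} of it is a homotopy $(u^s)_{0\le s\le1}$ of mappings from $Z$ into $X$ such that $u^0=u$, $\rho(u^s,u)\le\delta$, $e(u^1,y)=0$ on $Z$, and $u^s(z)=u(z)$ whenever $e(u(z),y(z))=0$.

A point $(\pi,y)$ of $P\times\R^d$ with $e(\pi,y)=0$ is \emph{$k$-regular} if it has an open neighborhood $O$ with the following property: for each $\delta>0$ there is $\eta>0$ such that every $k$-family with values in $O\cap\{e\le\eta\}$ has a $\delta$-correction.
\end{definition}

The point $\pi$ need not belong to $X$. The $k$-regular points form an open subset of $\{e=0\}$.

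A \emph{variation at $\pi$} is a continuous mapping $\theta:P_0\times A\to P$, where $P_0$ is a compact neighborhood of $\pi$ and $A$ is a box, such that:
\begin{itemize}
\item $\theta(\pi',0)=\pi'$ for all $\pi'\in P_0$, and $\theta((P_0\cap X)\times A)\subset X$;
\item $\pi'\mapsto\Phi(\theta(\pi',\cdot))$ is continuous from $P_0$ into $C^\ell(A,\R^d)$.
\end{itemize}

\begin{lemma}\label{lem34}
If $\Phi(\theta(\pi,\cdot))-y$ satisfies $(H_k)$ for some variation $\theta$ at $\pi$, then $(\pi,y)$ is $k$-regular.
\end{lemma}
\begin{proof}
Choose $O$ such that $\Phi(\theta(\pi',\cdot))-y'\in\cN$ for $(\pi',y')\in O$. Given a $k$-family in $O$, apply Lemma \ref{lem32} to $\psi_z:=\Phi(\theta(u(z),\cdot))-y(z)$, and put $u^s(z):=\theta(u(z),s\,a(z))$. We have $|a|\le C_0\sqrt\eta$ and $\theta$ is uniformly continuous, so this is a $\delta$-correction when $\eta$ is small.
\end{proof}

\begin{proposition}\label{prop35}
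Let $C$ be a compact set of $k$-regular points, and let $\delta>0$. There is $\eta>0$ such that a $k$-family has a $\delta$-correction as soon as all its values at which $e>0$ are within $\eta$ of $C$.
\end{proposition}
\begin{proof}
Cover $C$ by open balls $B_1,\dots,B_n$ such that the concentric ball $4B_i$ lies in a neighborhood $O_i$ as in Definition \ref{def33}. Let $F=(u,y)$ be a family as in the statement. If $\eta$ is small, the values of $F$ at which $e>0$ lie in $\bigcup B_i$, and $e\circ F$ is uniformly small. Choose subpolyhedra $Z_i$ with $F^{-1}(\overline{2B_i})\subset Z_i\subset F^{-1}(3B_i)$. Choose continuous $\chi_i:Z\to[0,1]$ equal to $1$ on $F^{-1}(B_i)$ and to $0$ outside $F^{-1}(2B_i)$.

We modify the family in $n$ stages. At stage $i$, take a $\delta_i$-correction $(v^s)$ of the restriction of the current family to $Z_i$. Use the homotopy $v^{s\chi_i(z)}(z)$ on $Z_i$, and the constant homotopy elsewhere. If $\sum\delta_i$ is smaller than $\delta$ and than all the radii, the current family maps $Z_i$ into $O_i$. Since $\Phi$ is uniformly continuous, we can choose $\delta_n,\delta_{n-1},\dots,\delta_1,\eta$, in this order, so that the error before stage $i$ is below the threshold associated with $O_i$ and $\delta_i$.

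After stage $i$ the error vanishes on $F^{-1}(B_i)$, and no stage moves a point at which the error vanishes. The concatenation of the $n$ homotopies is therefore a $\delta$-correction.
\end{proof}

\subsection{A deformation lemma}
Let $J$ be the first coordinate of $\Phi$. Put $P^c:=\{\pi:e(\pi,ce_0)=0\}$ and $X^c:=X\cap P^c$. Let $N_{c,k}$ be the compact set of the $\pi\in P^c$ such that $J(\pi)=c$ and $(\pi,ce_0)$ is not $(k+1)$-regular.

\begin{lemma}\label{lem36}
Let $W$ be an open subset of $P$ containing $N_{c,k}$; it may be empty if $N_{c,k}$ is empty. There is $\epsilon>0$ with the following property. If $c-\epsilon\le c_1<c_2\le c+\epsilon$, every continuous mapping $u$ from a $k$-polyhedron $Z$ into $X^{c_1}$ is homotopic, in $X^{c_1}$, to a mapping into $X^{c_2}\cup W$. The homotopy is constant at the points $z$ such that $u(z)\in X^{c_2}$.
\end{lemma}
\begin{proof}
Put $D(\pi):=\rho(\pi,N_{c,k})$, with $D=+\infty$ if this set is empty. Choose $\delta>0$ such that $\{D\le3\delta\}\subset W$. Let $\chi:P\to[0,1]$ be continuous, equal to $0$ on $\{D\le\delta\}$ and to $1$ on $\{D\ge2\delta\}$. The compact set
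\[
C:=\{(\pi,ce_0):\pi\in P^c,\ J(\pi)=c,\ D(\pi)\ge\delta\}
\]
consists of $(k+1)$-regular points. Let $\eta$ be given by Proposition \ref{prop35}, and consider the $(k+1)$-family
\[
(z,s)\mapsto\big(u(z),\,(c_1+s\chi(u(z))(c_2-c_1))e_0\big),\qquad (z,s)\in Z\times[0,1].
\]
Where its error is positive, $u(z)$ belongs to $P^{c-\epsilon}\cap\{J\le c+\epsilon,\ D\ge\delta\}$. These compact sets decrease to the projection of $C$ as $\epsilon\to0$. Hence, for small $\epsilon$ independent of $u$, the family has a $\delta$-correction.

Let $v:Z\times[0,1]\to X^{c_1}$ be the final mapping of this correction. We have $v(z,s)=u(z)$ if $s=0$ or if $u(z)\in X^{c_2}$. If $\chi(u(z))=1$, then $v(z,1)\in X^{c_2}$. Otherwise $D(v(z,1))\le3\delta$, and so $v(z,1)\in W$.
\end{proof}

\section{The needlelike variations}
We return to $(\mathcal M)$ and take $P:=\cR$, with $X:=\cU$ or $X:=\cR$. We need variations which act continuously on all of $\cR$ and preserve $\cU$. For this purpose the needles are inserted into the control, which is compressed to make room for them.

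\subsection{Definition of the variations}
Fix step controls $v_1,\dots,v_N$ and functions $w_1,\dots,w_r\in C^0(Q,\R)$. Let $A$ be a box on which $|\sum b_iw_i|\le1/2$. For $\mu\in\cR$ and $a=(\tau,b)\in A$, put
\[
\theta^\infty(\mu,a):=\Big[\big(1+\sum_ib_iw_i\big)\mu+\sum_j\tau_j\delta_{v_j}\Big].
\]
Divide $[0,T]$ into $n$ equal cells, and each cell into $N+1$ equal slots numbered $0,\dots,N$. Let $\iota_j^n$ send each cell onto its $j$-th slot by an increasing affine map. Write $I_j^n\sigma$ for the image of a measure $\sigma$ under $(t,\zeta)\mapsto(\iota_j^n(t),\zeta)$, and put
\[
\theta^n(\mu,a):=\Big[I_0^n\Big(\big(1+\sum_ib_iw_i\big)\mu\Big)+\sum_j\tau_jI_j^n\delta_{v_j}\Big].
\]

\begin{lemma}\label{lem41}
Each $\theta^n$ is a variation at every $\mu\in\cR$. Moreover $\Phi(\theta^n(\mu,\cdot))$ tends to $\Phi(\theta^\infty(\mu,\cdot))$ in $C^\ell(A,\R^d)$.
\end{lemma}
\begin{proof}
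The operator $I_j^n$ multiplies the bound $B$ of a measure by at most $N+1$. It is continuous for the convergence of Section 2.1, since $\iota_j^n$ has finitely many discontinuities. The two continuity requirements therefore follow from Section 2.2 and Lemma \ref{lem21}. For $\nu=I_0^n\mu$ we have $\vartheta_\nu\circ\iota_0^n={\rm id}$, so $\theta^n(\mu,0)=\mu$.

If $\mu\in\cU$, the measure $\nu$ inside the brackets has the form $\omega(t)\delta_{\bar u}$, with $\bar u$ piecewise continuous. On each slot, $\omega$ either vanishes or lies between two positive constants. Thus $\vartheta_\nu$ collapses the slots of the first kind and is an increasing homeomorphism on each of the others. Hence $[\nu]$ is the piecewise continuous control $\bar u\circ\vartheta_\nu^{-1}$.

Finally, $|\iota_j^n(t)-t|\le T/n$ implies $I_j^n\sigma\to\sigma$ for each $\sigma$. Lemma \ref{lem21} gives the last assertion.
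\end{proof}

\subsection{Reduction to finite dimension}
\begin{proposition}\label{prop42}
Let $\mu\in\Rel(y)$. If there is no $\lambda$ such that $(\mu,\lambda)$ is a Pontryagin pair at $y$ of index at most $k+d$, then $(\mu,y)$ is $k$-regular, both for $X=\cU$ and for $X=\cR$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be the compact set of the unit vectors which satisfy (Si) and (S$\ell$). For $\lambda\in\Lambda$, define $p$ by (TC) and (AE). For a step control $v$, the variational equation and an integration by parts give
\begin{equation}\label{eq41}
\frac{d}{d\tau}\Big|_{\tau=0}\lambda\cdot\Phi([\mu+\tau\delta_v])=\int_Qp(t)f(x_\mu(t),\zeta)\,d(\delta_v-\mu).
\end{equation}
Suppose that (MP) fails. The integrand is uniformly continuous on $Q$, so a step control can realize its maximum in $\zeta$ up to an arbitrarily small error. Hence \eqref{eq41} is positive for some $v$. Suppose that (MP) holds. Then the index is at least $k+d+1$, which can happen only under (A3). Hence some list $(w_i)$ gives at least $k+d+1$ positive eigenvalues to the Hessian of \eqref{eq12}.

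In both cases the same $v$, or the same list, works for all nearby vectors $\lambda$. Extract a finite covering of $\Lambda$ and gather the corresponding controls and functions. Enlarging a list cannot decrease the number of positive eigenvalues, so $\Phi(\theta^\infty(\mu,\cdot))-y$ satisfies $(H_k)$. By Lemma \ref{lem41}, so does $\Phi(\theta^n(\mu,\cdot))-y$ for large $n$. We conclude by Lemma \ref{lem34}.
\end{proof}

If $u$ is optimal, then $(u,J(u)e_0)$ is not $0$-regular. So the case $k=0$ of this proposition contains the usual principle, under our assumptions.

\section{Proof of the covering homotopy theorem}
\subsection{Proof of Part (I)}
Take $X:=\cU$. Let $C$ be the set of the $(\mu,y')$ such that $y'\in y(Z\times[0,1])$ and $\mu\in\Rel(y')$. It is compact, and its points are $(k+1)$-regular by Proposition \ref{prop42}. Let $\eta$ be given by Proposition \ref{prop35} with $\delta=1$. Choose $0=s_0<\dots<s_n=1$ such that $|y(z,s)-y(z,s_i)|<\eta$ on $Z\times[s_i,s_{i+1}]$.

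Suppose that $u$ is constructed for $s\le s_i$. On $Z\times[s_i,s_{i+1}]$, the $(k+1)$-family $(u(z,s_i),y(z,s))$ stays within $\eta$ of $C$, and so it has a correction. Its error vanishes for $s=s_i$. The final mapping of the correction therefore extends $u$ continuously up to $s_{i+1}$. Induction on $i$ ends the proof.

\subsection{Proof of Part (II)}
The points of $C:=\Rel(y)\times\{y\}$ are $(k+1)$-regular for both choices of $X$. Proposition \ref{prop35} gives a number $\eta_1$ for $X=\cR$ and $\delta=1$. It gives a number $\eta_2\le\eta_1$ for $X=\cU$ and $\delta=\eta_1/3$.

Let $Z$ be a ball of dimension at most $k$, and let $\mu:Z\to\Rel(y)$ be continuous with $\mu(\partial Z)\subset\Adm(y)$. By Lemma \ref{lem22}, we approximate $\mu$ within $\eta_2/3$ by a mapping into $\cU$ which agrees with $\mu$ on $\partial Z$. Correcting it, we obtain $u:Z\to\Adm(y)$ with $u=\mu$ on $\partial Z$ and $\rho(u,\mu)<\eta_1$.

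The family $((1-s)\mu(z)+s\delta_{u(z)},\,y)$ stays within $\eta_1$ of $C$. Its error vanishes for $s\in\{0,1\}$ and for $z\in\partial Z$. Correcting it in $\cR$, we obtain a homotopy from $\mu$ to $u$ in $\Rel(y)$, relative to $\partial Z$. Theorem \ref{th11} is proved.

\section{Proof of the min-max theorem}
By Proposition \ref{prop42}, every element of $N_{c,k}$ is the control of an extremal of value $c$ and of index at most $k+d+1$.

\subsection{Proof of Part (I)}
For each $c\in[c',c'']$, Lemma \ref{lem36} applies with $X=\cU$ and $W=\emptyset$. By compactness, there is a subdivision $c'=c_0<\dots<c_n=c''$ such that each pair $(\Adm^{c_i},\Adm^{c_{i+1}})$ is $k$-connected. We concatenate the corresponding homotopies.

\subsection{Proof of Part (II)}
The number $c:=c(\Gamma)$ is finite, because $J$ is bounded and $\Gamma\ne0$. Suppose that $N_{c,k}=\emptyset$, and take $\epsilon$ from Lemma \ref{lem36} with $W=\emptyset$. The class $\Gamma$ is represented by a cycle of $\Adm^{c-\epsilon}$. It is thus the image of a homology class of a $k$-polyhedron under a mapping into $\Adm^{c-\epsilon}$. This mapping is homotopic to a mapping into $\Adm^{c+\epsilon}$, which contradicts the definition of $c$. The same proof applies to the classes of $\Rel$, with $X=\cR$.

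For the second assertion, suppose that $N_{c,1}=\emptyset$, and take $\epsilon$ so small that $u_0,u_1\in\Adm^{c+\epsilon}$. Some path joins these controls in $\Adm^{c-\epsilon}$. Lemma \ref{lem36} deforms it, with fixed ends, into $\Adm^{c+\epsilon}$. This is again a contradiction.

\subsection{Proof of Part (III)}
Fix $c_*<\min_{\cR}J$. We have $\Rel=\Rel(c_*e_0)$, and by (S$\ell$) every Pontryagin pair at $c_*e_0$ is an abnormal extremal. Hence the points of $C:=\Rel\times\{c_*e_0\}$ are $j$-regular for every $j$. By Theorem \ref{th11}, $\Adm\subset\Rel$ is a weak homotopy equivalence. We can therefore work in $\Rel$, with $X=\cR$.

Let $\omega_1,\dots,\omega_r$ be the given classes. Choose $\Gamma_0\in H_k(\Rel)$ on which their product does not vanish, and put $\Gamma_i:=\Gamma_{i-1}\frown\omega_i$. These classes are nonzero. By Section 6.2, each $c(\Gamma_i)$ is the value of an extremal of index at most $k+d+1$, and such extremals are normal. We may assume that they have only finitely many trajectories $x_1,\dots,x_n$. Since the value is determined by the trajectory, it suffices to prove that $c(\Gamma_i)>c(\Gamma_{i-1})$.

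The sets $F_j:=\{\mu\in\cR:x_\mu=x_j\}$ are disjoint compact subsets of $\Rel$. They are convex because \eqref{eq11} is affine in $\mu$. Let $\eta$ be given by Proposition \ref{prop35} for $C$, in dimension $k+1$, with $\delta=1$. Reduce it so that the open $\eta$-neighborhoods $W_j$ of the $F_j$ are disjoint. Put $W:=\bigcup W_j$ and $W':=W\cap\Rel$.

Each $W_j$ is convex. So a mapping from a $k$-polyhedron into $W_j\cap\Rel$ extends to the cone over the polyhedron, with values in $W_j$. Correcting this extension shows that the mapping is null-homotopic in $\Rel$. Thus $\omega_i$ vanishes on all the cycles of $W'$. As the coefficients form a field, $\omega_i|_{W'}=0$.

Let $c:=c(\Gamma_{i-1})$. We have $N_{c,k}\subset W$. By Lemma \ref{lem36}, $\Gamma_{i-1}$ comes from a class $\Gamma'$ of $V\cup W'$, where $V:=\Rel\cap\{J>c+\epsilon/2\}$. The restriction of $\omega_i$ to $V\cup W'$ lifts to $H^*(V\cup W',W')$. By excision, the image of $\Gamma'$ in $H_*(V\cup W',W')$ comes from $H_*(V,V\cap W')$. By naturality of the cap product, $\Gamma_i$ then comes from $H_*(V)$. Hence $c(\Gamma_i)\ge c+\epsilon/2$, and Theorem \ref{th12} is proved.

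\subsection{The continuity of the differential cannot be dropped}
\begin{example}\label{ex61}
Let $U\subset\R^2$ be the solid triangle with vertices $(0,0)$, $(1,1)$, $(-1,1)$. Take $f(x,\zeta)=\zeta$, $\xi_0=0$, $T=1$ and $m=q=0$. Choose a smooth $w:\R\to\R$ such that $w(s)=s$ for $|s|\ge1/2$, $w'$ vanishes only at $\pm1/4$, and $w(-1/4)>0>w(1/4)$. Put
\[
g^0(x_1,x_2):=x_2^2\,w(x_1/x_2^2)\quad(x_2\ne0),\qquad g^0(x_1,0):=x_1 .
\]
This function is smooth outside the origin, and $g^0(x)=x_1+O(x_2^2)$. It is therefore differentiable everywhere.

The reachable set is $U$, and the end point $x$ of an extremal maximizes $\zeta\mapsto Dg^0(x)\zeta$ on $U$. On the two slanted sides $Dg^0=(1,0)$. Where $\partial_1g^0=0$, we have $x_1=\pm x_2^2/4$ and $\partial_2g^0=2x_2w(\pm1/4)\neq0$. So the only end points of extremals are $(1,1)$ and $(-1/4,1)$, and both have a positive value.

Every path in $U$ between these two points meets the parabola $x_1=x_2^2/4$, on which $g^0\le0$. On the other hand, $g^0\ge0$ on the path which follows $x_1=-x_2^2/4$ down to the origin and then the right side of $U$. Hence the mountain pass level between the two corresponding constant controls is $0$. No extremal has this value.
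\end{example}

\section{Proof of the theorem on geodesics}
We use the following known results.
\begin{itemize}
\item[(a)] $\End$ is smooth. Let $p\ne0$ annihilate the image of $D\End(u)$. If $u$ is not a Goh curve, then $p\cdot D^2\End(u)$ has infinite positive and negative indices on $\ker D\End(u)$ (\cite{AS}; \cite{Ri}, Chapter 2).
\item[(b)] The mapping which sends $u\in\mathcal H$ to its trajectory is a weak homotopy equivalence from $\mathcal H$ to the space of all continuous paths from $\xi_0$ to $\xi_1$ \cite{BL}.
\item[(c)] The total rational homology of this path space has infinite dimension. This is clear if $\pi_1(M)$ is infinite. Otherwise it is the theorem of Serre \cite{Se}, applied to the universal covering of $M$.
\end{itemize}

\subsection{Proof of Part (I)}
We apply Section 3, with $\ell=2$, to
\[
P:=\{(u,\varepsilon)\in L^2\times\R:\|u\|^2\le\varepsilon\le c''+1\},\qquad X:=\{(u,\varepsilon)\in P:\varepsilon=\|u\|^2\}.
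\]
With the weak topology on $L^2$, the space $P$ is compact and metrizable, and $X$ is homeomorphic to a closed ball of $L^2$ with its norm topology. Choose a smooth $h:M\to\R^{\dim M}$ which is a chart on a neighborhood of $\xi_1$, with $h(\xi_1)=0$. Choose a smooth $g:M\to\R$ which is positive at $\xi_1$ and negative outside this neighborhood. We take $m=1$, $q=\dim M$ and
\[
\Phi(u,\varepsilon):=\big(-\varepsilon,\ g(\End(u)),\ h(\End(u))\big).
\]
Then $X^{-c}=\mathcal H_c$ for $c\le c''+1$.

Let $a\mapsto(\alpha,v)\in\R\times L^2$ be linear, and put
\[
\theta((u,\varepsilon),a):=\big((1+\alpha)u+v,\ (1+\alpha)^2\varepsilon+2(1+\alpha)\langle u,v\rangle+\|v\|^2\big).
\]
This mapping multiplies $\varepsilon-\|u\|^2$ by $(1+\alpha)^2$. If $u_n\to u$ weakly, the primitives of the products of $u_n$ by a continuous function converge uniformly. After embedding $M$ in a Euclidean space, the Gronwall argument of Lemma \ref{lem21} shows that $a\mapsto\End((1+\alpha)u_n+v)$ converges in $C^2$ on boxes. Hence $\Phi$ is continuous and, on a small box, $\theta$ is a variation at every point of $P$ with $\varepsilon\le c''$.

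Now let $(u,c)\in P$ with $u\in\mathcal H$ and $c\in[c',c'']$. For $y=-ce_0$, the unit vectors which occur in $(H_k)$ have the form $\lambda=(\lambda_0,0,p)$ with $\lambda_0\ge0$. In the chart $h$, the derivative of $\lambda\cdot\Phi\circ\theta$ in the direction $(\alpha,v)$ is
\begin{equation}\label{eq71}
-2\lambda_0(\alpha c+\langle u,v\rangle)+p\cdot D\End(u)(\alpha u+v).
\end{equation}
If this linear form is not zero, it is positive in some direction. Suppose that it is zero. Taking $\alpha=0$ gives $2\lambda_0u=D\End(u)^*p$, and taking $(\alpha,v)=(1,-u)$ gives $\lambda_0(c-\|u\|^2)=0$. If $\lambda_0>0$, then $u$ is a normal geodesic with $\|u\|^2=c$, which is excluded. So $\lambda_0=0$, and $p\neq0$ annihilates the image of $D\End(u)$. By (a), the Hessian of $\lambda\cdot\Phi\circ\theta$ is positive definite on spaces of directions $(0,v)$ of arbitrarily large dimension.

Fix $k$. As in Proposition \ref{prop42}, finitely many directions serve for all the vectors $\lambda$, and they define a variation which satisfies $(H_{k+1})$. By Lemma \ref{lem34}, $N_{-c,k}$ is empty for all $c\in[c',c'']$. The argument of Section 6.1 shows that $(\mathcal H_{c''},\mathcal H_{c'})$ is $k$-connected. Since $k$ is arbitrary, Part (I) follows.

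\subsection{Proof of Part (II)}
A normal geodesic has constant speed, so its length is $\|u\|$. Suppose that all the normal geodesics in $\mathcal H$ satisfy $\|u\|^2<c'$ for some $c'>0$. Every cycle of $\mathcal H$ is bounded in $L^2$, so $H_*(\mathcal H_{c'})\to H_*(\mathcal H)$ is onto by Part (I).

The trajectories of the elements of $\mathcal H_{c'}$ are equicontinuous. Fix a Riemannian metric on $M$ and a sufficiently fine subdivision of $[0,1]$. Geodesic interpolation then deforms the mapping from $\mathcal H_{c'}$ to the path space into a mapping with values in a compact subset of a finite-dimensional manifold of broken geodesics. Its image in homology thus has finite total dimension. By (b) this image is the whole homology of the path space, which contradicts (c). Theorem \ref{th13} is proved.

\end{document}
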